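# Which Discount Schedules Certify Incremental Stability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfrommer, Simchowitz and Jadbabaie characterized nominal incremental input-to-state stability (δISS) through the regularity of value functions, using either unbounded discount weights or time-varying rewards. We determine what can be certified with neither. Every Lipschitz closed loop in Hilbert space has a probability measure on the circle of radius its incremental growth rate, and this measure bounds from below the Lipschitz constants of its value functions under linear rewards. Conversely, every such measure is realized by a system. This gives a necessary and sufficient condition for a family of schedules to certify δISS. One explicit bounded schedule suffices, and its guarantee is dimension-free and optimal in order. For nonincreasing $a_t$, a certifying bounded schedule with discount factors $|\lambda_t-1|\le a_t$ exists exactly when $\sum a_t^2=\infty$. We also identify the Banach spaces in which Weiss's weak stability theorem extends to nonlinear systems.

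## I. Introduction

Control theory judges a policy by the distance between its trajectories. Reinforcement learning (RL) observes value functions, which add up rewards along those trajectories. Because differences in reward can cancel over time, a regular value function need not come from a stable system.

Pfrommer, Simchowitz and Jadbabaie [1] treat rewards as test functions and prevent this cancellation in two ways. Their Theorem 1 uses schedules whose weights grow so fast that one time step dominates. Their Theorem 2 fixes the schedule but lets the reward change at every step. Both devices are far from RL practice, so we ask:

> *With time-invariant rewards and bounded weights, which discount schedules certify incremental stability, and at what rate?*

We answer this for the leading example of [1], the class of linear rewards. A linear system can hide from a family of schedules only by oscillating at a frequency that all of them miss. We show that a nonlinear system can hide behind any *probability distribution* of frequencies, and in no other way (Theorems 1 and 2). We then remove the time-varying rewards from the single-schedule characterization (Theorem 3), find exactly how much the discount factors must fluctuate (Theorem 4), and compute the best certifiable rate (Theorem 5).

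The closest earlier result is due to Weiss [2]: a bounded linear operator whose orbits are weakly $\ell^p$-summable, $p<\infty$, is exponentially stable. Datko's criterion [3] has nonlinear and weighted extensions [4], [5], but these sum *norms* of trajectories, so no cancellation occurs. Theorem 6 gives the exact range of validity of a nonlinear Weiss theorem. The opposite direction, from growth of the dynamics to regularity of values, is studied in [6], [7]. The passage from single frequencies to power distributions has a precedent in robust control, in the work of Megretski and Treil [8] and Shamma [9] on time-varying uncertainty.

## II. Control Preliminaries

**Policies and Dynamics.** The state space $\mathcal X$ is any subset, with at least two points, of a real Hilbert space. Inputs lie in a normed space $\mathcal U$. Dynamics $f:\mathcal X\times\mathcal U\to\mathcal X$ and a policy $\pi$ define the closed loop $F(x)=f(x,\pi(x))$. Every map $F$ of a Hilbert space arises this way, with $f(x,u)=F(x)+u$ and $\pi=0$. Put
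$$L_t=\operatorname{Lip}(F^t),\qquad \rho(F)=\lim_{t\to\infty}L_t^{1/t}.$$
For Lipschitz $F$ the limit exists by submultiplicativity. Otherwise we set $\rho(F)=\infty$.

**Incremental Stability.** We use the form of stability in [1, Theorem 1].

**Definition 1.** The policy is *nominally δISS with exponent* $\eta>0$ if there are $c<\infty$ and $\kappa(t)\to0$ such that
$$\|x_t'-x_t\|\le\kappa(t)\|x_0'-x_0\|+c\max_{k<t}\|\delta u_k\|^\eta$$
whenever $x_{t+1}=F(x_t)$ and $x'_{t+1}=f(x_t',\pi(x_t')+\delta u_t)$.

**Proposition 1.** *This property holds if and only if $\rho(F)<1$ and, for some $b$ and all $x,\delta u$,*
$$\|f(x,\pi(x)+\delta u)-F(x)\|\le b\|\delta u\|^\eta.\tag{1}$$

*Proof.* See Appendix A. ∎

Condition (1) involves a single time step, so the real task is to certify $\rho(F)<1$.

**Schedules and Value Functions.** Discount factors $\lambda_t$ define weights $w_0=1$ and $w_t=\lambda_1\cdots\lambda_t$. More generally, we call any nonnegative sequence $w$ a *schedule*. Its truncation $w^H$ keeps the entries with $t\le H$. For finitely supported $w$ and a reward $r:\mathcal X\to\mathbb R$, let
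$$V_w^r(x)=\sum_{t\ge0}w_t\,r(F^tx),\qquad Q_w^r(x,u)=w_0r(x)+\sum_{t\ge1}w_t\,r\big(F^{t-1}f(x,u)\big).$$
The *linear class* consists of the rewards $x\mapsto\langle v,x\rangle$ with $\|v\|=1$. Over this class,
$$K_F(w):=\sup_r\operatorname{Lip}(V_w^r)=\operatorname{Lip}\Big(\sum_tw_tF^t\Big).$$

**Definition 2 (Tests).** A *test* $\mathcal W$ is a family of finitely supported schedules, closed under truncation, such that every member has $w_0\le1$ and some member has $w_1>0$. A closed loop *passes at level* $K$ if $K_F(w)\le K$ for all $w\in\mathcal W$. The test is *sound* if every closed loop that passes at a finite level has $\rho(F)<1$. A single schedule is sound if its truncations form a sound test.

If the weights are uniformly bounded, every loop with $\rho(F)<1$ passes at a finite level. A sound test then characterizes stability.

**Example 1.** An unbounded schedule with positive discount factors is sound, because $w_tL_t\le2K$. A nonincreasing schedule is never sound, because the map $x\mapsto-x$, noted in [1], passes at level $1$.

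> **Question 1:** *Which tests are sound?*
>
> **Question 2:** *What rate does passing at level $K$ guarantee?*

## III. The Spectral Measure Perspective

Write $P_w(z)=\sum_tw_tz^t$. If $F$ is bounded and linear, it has a spectral value $z$ with $|z|=\rho(F)$, and the spectral mapping theorem gives
$$|P_w(z)|\le K_F(w)\quad\text{for all }w.\tag{2}$$
The planar map $\zeta\mapsto z\zeta$ attains equality. Nonlinear systems need not satisfy (2) for any such $z$.

**Example 2 (Winner-Take-All Shift).** On $\ell^2$, let
$$g_i(x)=\Big(x_i-\sup_{j\ne i}|x_j|\Big)_+,\qquad F(x)=\sum_ig_i(x)e_{i+1}.$$
The $g_i$ are $\sqrt2$-Lipschitz and are positive on disjoint open sets. Since $F^t=\sum_ig_ie_{i+t}$ for $t\ge1$, we get $K_F(w)\le3\|w\|_2$. By [2], this bound would force a linear system to be stable. Here, however, the trajectories of $0$ and $e_1$ stay at distance $1$ forever.

The norm $\|w\|_2$ is the root mean square of $P_w$ on the unit circle, which suggests the correct replacement for (2).

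> **Our Perspective:** *For a nonlinear closed loop, the role of the dominant eigenvalue is played by a probability measure on a circle.*

Let $\|\cdot\|_\mu$ denote the norm of $L^2(\mu)$.

**Theorem 1 (Spectral Measures).**

*(a) If $0<\rho(F)<\infty$, there is a probability measure $\mu$ on $\{|z|=\rho(F)\}$ such that, for every finitely supported $w$,*
$$\|P_w\|_\mu\le K_F(w).$$

*(b) Let $\mu$ be a probability measure on $\{|z|=\rho\}$, with $\rho>0$, and let $\epsilon>0$. There is a Lipschitz self-map $F$ of a Hilbert space with $\rho(F)=\rho$ such that, for every finitely supported $w$,*
$$K_F(w)\le(1+\epsilon)\Big(w_0^2+\max_H\|P_{w^H}\|_\mu^2\Big)^{1/2}.$$

*Proof.* See Appendix B. ∎

Part (a) needs no smoothness, compactness or equilibrium. For a test $\mathcal W$, define
$$\sigma_{\mathcal W}(\rho)=\inf_\mu\ \sup_{w\in\mathcal W}\|P_w\|_\mu,$$
where $\mu$ ranges over probability measures on $\{|z|=\rho\}$. By Theorem 1, the infimum of the levels at which a system of rate $\rho$ can pass lies between $\sigma_{\mathcal W}(\rho)$ and $(1+\sigma_{\mathcal W}(\rho)^2)^{1/2}$. It equals $\sigma_{\mathcal W}(\rho)$ if no reward is collected at time $0$. For linear systems it is given by the same formula with $\mu$ restricted to point masses.

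## IV. Equivalence

**Theorem 2 (Sound Tests).** *For a test $\mathcal W$, the following are equivalent:*

1. *$\mathcal W$ is sound.*
2. *For every $K$ there are $C<\infty$ and $q<1$ such that every closed loop passing at level $K$, in any dimension, has $L_t\le Cq^t$.*
3. *$\sup_{w\in\mathcal W}\|P_w\|_\mu=\infty$ for every probability measure $\mu$ on the unit circle.*

*If these fail, there is a level $K$ such that each $\mathbb R^d$, $d\ge3$, carries a loop passing at level $K$ with $L_t\ge1$ for all $t\le d-2$.*

*Proof.* See Appendix C. ∎

**Example 3.** Linear and nonlinear systems already differ in the plane. Consider the test consisting of the schedules $w_t=(1+\cos\theta t)/(2\sqrt n)$ for $t\le H$, over all $\theta$ and all integers $0\le H<n$. Every linear system that passes is exponentially stable, but a Lipschitz map of $\mathbb R^2$ with $\rho(F)=1$ also passes (Appendix D).

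**Equivalence under a single schedule.** Let $\varepsilon_t=(-1)^{k(t)}$, where $k(t)$ counts the possibly overlapping occurrences of $11$ in the binary expansion of $t$. These are the Golay–Rudin–Shapiro signs [10], [11].

**Theorem 3 (One Bounded Schedule).** *Let $w_t=(3+\varepsilon_t)/4\in\{\frac12,1\}$. Let $\mathcal R$ be either the linear class, with $\alpha=1$, or a finite class of state rewards for which $\max_r|r(x)-r(y)|$ is comparable to $\|x-y\|^\alpha$, with $\alpha\in(0,1]$. The following are equivalent:*

1. *$\pi$ is nominally δISS with exponent $\eta$.*
2. *There is $K$ such that, for all $r\in\mathcal R$ and all $H,x,y,\delta u$,*
$$|V^r_{w^H}(x)-V^r_{w^H}(y)|\le K\|x-y\|^\alpha,$$
$$|Q^r_{w^H}(x,\pi(x)+\delta u)-V^r_{w^H}(x)|\le K\|\delta u\|^{\alpha\eta}.$$

*For the linear class, the bound on $V$ implies $\rho(F)\le2^{-1/(3584K^2)}$ in every dimension.*

*Proof.* See Appendix D. ∎

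The finite classes in Theorem 3 are those called sensitive in [1]. The discount factors of this schedule take the values $\frac12$, $1$ and $2$. Much smaller fluctuations are enough.

**Theorem 4 (Necessary Fluctuation).** *Let $1\ge a_1\ge a_2\ge\cdots>0$. The following are equivalent:*

1. *Some bounded sound schedule has discount factors with $|\lambda_t-1|\le a_t$ for all $t$.*
2. *$\sum_ta_t^2=\infty$.*

*If the sum is finite, then for each bounded schedule with $|\lambda_t-1|\le a_t$, almost every planar rotation passes.*

*Proof.* See Appendix E. ∎

**Remark 1.** Dvoretzky and Erdős [12] used the same condition to construct power series that diverge at every point of the circle. Theorem 2 demands more, namely partial sums that are unbounded in every $L^2(\mu)$.

**Optimal rates.** For $1<p\le\infty$, let $\mathcal W_p$ consist of all finitely supported schedules with $\|w\|_p\le1$. Thus $\mathcal W_\infty$ is the strongest test with weights at most $1$. Let $\rho^*(K)$ be the supremum of $\rho(F)$ over loops passing $\mathcal W_\infty$ at level $K$. Define $\rho^*_{\rm lin}(K)$ and $\rho^*_d(K)$ by restricting to linear loops and to $\mathcal X\subset\mathbb R^d$, respectively.

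**Theorem 5 (Best Certifiable Rate).** *Passing $\mathcal W_\infty$ at level $K$ implies $L_t\le2Ke^{-t/(8K^2)}$. As $K\to\infty$,*
$$1-\rho^*(K)\sim\frac1{8K^2},\qquad 1-\rho^*_{\rm lin}(K)\sim\frac1{\pi K}.$$
*For $K\ge2$ and $d\ge1$, up to universal constants,*
$$1-\rho_d^*(K)\asymp\frac1{\min\{K^2,\ K\sqrt d\}}.$$

*Proof.* See Appendix F. ∎

**Remark 2.** The single schedule of Theorem 3 therefore attains the best dimension-free order available to any test with weights at most $1$. Time-varying linear rewards would bound $\sum_t\|F^tx-F^ty\|$ directly and give $1-\rho\ge1/K$. Fixing the reward thus squares the certified time constant.

**Other norms.** On a Banach space $E$, take the unit functionals as rewards. Passing $\mathcal W_p$ then says that trajectory differences are uniformly weakly $\ell^{p'}$-summable, where $1/p+1/p'=1$. For linear loops this always implies stability [2].

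Recall that $E$ has *cotype* $q$ if $(\sum\|y_i\|^q)^{1/q}\le C\,\mathbb E\|\sum\pm y_i\|$ for all finite families, with independent random signs. Let $q_E$ be the infimum of such $q$, with $q_E=\infty$ if there is none.

**Theorem 6 (Nonlinear Weiss Theorem).** *Let $E$ be an infinite-dimensional real Banach space and $1<p\le\infty$. The following are equivalent:*

1. *Every closed loop on $E$ that passes $\mathcal W_p$ at a finite level has $\rho(F)<1$.*
2. *$p>q_E$.*

*Proof.* See Appendix G. ∎

## V. Conclusion

Under linear rewards, the cancellations that can hide instability from a value function are described by probability measures on a circle. This decides which schedules certify nominal δISS, and it shows that one bounded schedule can replace time-varying rewards.

Our extremal systems are Lipschitz but not smooth, and we have treated only rewards that depend on the state. Theorem 2 concerns all dimensions at once. We do not characterize the tests that are sound in one fixed dimension.

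## Appendix

A *difference sequence* is $\Delta_t=F^tx-F^ty$. Its shifts are again difference sequences, so
$$\Big\|\sum_tw_t\Delta_{s+t}\Big\|\le K_F(w)\|\Delta_s\|\qquad(s\ge0).\tag{3}$$
We also use the standard argument behind Datko's criterion.

**Lemma 1.** *Let $R>0$ and $1\le p<\infty$. If $\sum_tR^{-pt}\|\Delta_t\|^p\le M^p\|\Delta_0\|^p$ for all difference sequences, then $L_t\le MR^t(1-M^{-p})^{t/p}$.*

*Proof.* Let $S_s=\sum_{t\ge s}R^{-pt}\|\Delta_t\|^p$. The hypothesis for the shifted sequence gives $S_s\le M^p(S_s-S_{s+1})$. Hence $R^{-pt}\|\Delta_t\|^p\le S_t\le(1-M^{-p})^tM^p\|\Delta_0\|^p$. ∎

### A. Proof of Proposition 1

Definition 1 gives $L_t\le\kappa(t)\to0$, so $\rho(F)<1$ by submultiplicativity. Taking $t=1$ and $x_0'=x_0$ gives (1).

Conversely,
$$x_t'-F^tx_0'=\sum_{k<t}\big[F^{t-k-1}(x_{k+1}')-F^{t-k-1}(Fx_k')\big].$$
So Definition 1 holds with $\kappa(t)=L_t$ and $c=b\sum_jL_j$. ∎

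### B. Proof of Theorem 1

**Part (a).** We prove the statement for any collection of closed loops. Here $L_t$ and $K(w)$ denote suprema over the collection, and we assume $L_1<\infty$ and $\rho=\lim L_t^{1/t}>0$.

For $R>\rho$ and a difference sequence with $\Delta_0\neq0$, let $g(z)=\sum_t\Delta_tz^{-t}$, with values in the complexified Hilbert space. Let $\|\cdot\|_R$ be the $L^2$ norm for normalized arc length on $\{|z|=R\}$. By Parseval's identity,
$$\|g\|_R^2=\sum_tR^{-2t}\|\Delta_t\|^2.$$
The supremum $M(R)$ of $\|g\|_R/\|\Delta_0\|$ is finite, and Lemma 1 gives $\rho^2\le R^2(1-M(R)^{-2})$. Thus $M(R)\to\infty$ as $R\downarrow\rho$.

Choose $R_n\downarrow\rho$ and difference sequences with $\|g_n\|_{R_n}/\|\Delta_0^{(n)}\|\to\infty$. Let $\mu_n$ be the probability measure on $\{|z|=R_n\}$ with density $\|g_n(z)\|^2/\|g_n\|_{R_n}^2$. A subsequence converges weakly to a probability measure $\mu$ on $\{|z|=\rho\}$. None of these choices depends on a schedule.

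Now fix $w$. For any difference sequence,
$$\sum_{s\ge0}z^{-s}\sum_tw_t\Delta_{s+t}=P_w(z)g(z)-\sum_tw_t\sum_{j<t}z^{t-j}\Delta_j.$$
By (3) and Parseval's identity, the left side has $\|\cdot\|_R$-norm at most $K(w)\|g\|_R$. For $R\le\rho+1$, the last sum has norm at most $C_w\|\Delta_0\|$, where $C_w$ depends only on $w$, $\rho$ and $L_1$. Therefore
$$\|P_w\|_{\mu_n}\le K(w)+C_w\|\Delta_0^{(n)}\|/\|g_n\|_{R_n}.$$
Letting $n\to\infty$ along the subsequence proves (a).

**Part (b).** We add one rapidly contracting coordinate that serves as a clock.

**Lemma 2.** *Let $Y$ be a real Banach space, and let each of $e_0,e_1,\ldots\in Y$ be a unit vector or zero. Call $e_n,\dots,e_{n+H}$ a run if all its terms are nonzero. Let $\rho>0$, $0<\epsilon\le\frac12$ and $\epsilon\rho\le\frac14$. There is a self-map $F$ of $\mathbb R\oplus_2Y$ with the following properties.*

*(i) $L_t\ge\rho^t$ whenever there is a run with $t+1$ terms.*

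*(ii) Suppose that $w_t\rho^t\le2N$ for all $t$, and that $\|\sum_{t\le H}w_t\rho^te_{n+t}\|\le N$ for every run. Then*
$$K_F(w)\le K_0+8\epsilon N,$$
*where $K_0=(w_0^2+N^2)^{1/2}$ if $Y$ is a Hilbert space, and $K_0=2w_0+N$ in general.*

*Proof.* Put $\tau=\epsilon\rho$. The intervals $I_n=[\tau^n/2,3\tau^n/2]$, $n\ge0$, are disjoint. On $I_n$, let
$$\chi_n(\xi)=\epsilon\big(\tau^n/2-|\xi-\tau^n|\big),$$
so that $\chi_{n+1}(\tau\xi)=\tau\chi_n(\xi)$. Choose a unit functional $\phi_n$ with $\phi_n(e_n)=1$, or take $\phi_n=0$ if $e_n=0$. Let $[a]_c$ denote the number $a$ clipped to $[-c,c]$. Define
$$F(\xi,y)=\big(\tau\xi,\ \rho\,[\phi_n(y)]_{\chi_n(\xi)}\,e_{n+1}\big)\qquad(\xi\in I_n),$$
and $F(\xi,y)=(\tau\xi,0)$ for all other $\xi$.

By induction, for $t\ge1$,
$$F^t(\xi,y)=\big(\tau^t\xi,\ \rho^t\,[\phi_n(y)]_{\epsilon^{t-1}\chi_n(\xi)}\,e_{n+t}\big)$$
if $\xi\in I_n$ and $e_n,\dots,e_{n+t}$ is a run. In all other cases the second component is zero. Taking $\xi=\tau^n$ and comparing $y=0$ with a small multiple of $e_n$ proves (i).

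For (ii), the first component of $\sum_tw_tF^t$ is $P_w(\tau)\xi$, and
$$P_w(\tau)\le w_0+2N\sum_{t\ge1}\epsilon^t\le K_0+4\epsilon N.$$
Write the second component as $w_0y+G(\xi,y)$. For fixed $y$, the function $G$ vanishes outside the interiors of the $I_n$. On each $I_n$ its Lipschitz constant in $\xi$ is at most $\sum_{t\ge1}w_t\rho^t\epsilon^t\le4\epsilon N$. The same bound therefore holds on $\mathbb R$.

For fixed $\xi\in I_n$ with $e_n\ne0$, the second component is continuous and piecewise affine in $y$. The clipping levels decrease with $t$, so the unclipped terms form an initial segment. On each piece, the derivative in a direction $h$ is thus
$$w_0\big(h-\phi_n(h)e_n\big)+\phi_n(h)\sum_{t=0}^Hw_t\rho^te_{n+t}$$
for some run. Its norm is at most $K_0\|h\|$. In the Hilbert case this follows from Cauchy–Schwarz, because $\|h-\phi_n(h)e_n\|^2+\phi_n(h)^2=\|h\|^2$. For all other $\xi$ the derivative is $w_0h$. Combining the three bounds proves (ii). ∎

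Applying (ii) to the indicator of a single time $t\ge1$ gives $L_t\le(1+8\epsilon)\rho^t$. Hence $\rho(F)=\rho$ whenever there are arbitrarily long runs.

To prove (b), regard $Y=L^2(\mu)$ as a real Hilbert space and take $e_n=(z/\rho)^n$. Then
$$\Big\|\sum_{t\le H}w_t\rho^te_{n+t}\Big\|=\|P_{w^H}\|_\mu.$$
So $N=\max_H\|P_{w^H}\|_\mu$ satisfies both hypotheses of (ii), the first by subtracting consecutive truncations. Taking the parameter in Lemma 2 small enough finishes the proof. ∎

### C. Proof of Theorem 2

For $0<s<1$, Abel summation gives
$$P_w(sz)=\sum_{H\ge0}(1-s)s^HP_{w^H}(z).\tag{4}$$
The right side is a convex combination of truncations. Consequently, pushing $\mu$ radially onto a smaller circle does not increase $\sup_{w\in\mathcal W}\|P_w\|_\mu$.

*3 ⇒ 2.* Consider the collection of all loops that pass at level $K$. Truncating a schedule with $w_1>0$ at time $1$ gives $L_1\le(K+1)/w_1$. If the rate of the collection were at least $1$, Appendix B and (4) would give a measure on the unit circle with $\sup_w\|P_w\|_\mu\le K$. So the rate is less than $1$, which is statement 2.

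*2 ⇒ 1* is immediate.

*1 ⇒ 3.* If some $\mu$ violates statement 3, Theorem 1(b) gives a passing loop with $\rho(F)=1$.

For the last assertion, take such a $\mu$ and replace $e_n$ by $0$ for $n>d-2$. The remaining vectors fit isometrically in $Y=\mathbb R^{d-1}$, and Lemma 2 applies with the same $N$. ∎

### D. Proof of Theorem 3 and Example 3

Let $A_0=B_0=1$ and, with $n=2^k$,
$$A_{k+1}=A_k+z^nB_k,\qquad B_{k+1}=A_k-z^nB_k.$$
The coefficients of $A_k$ are $\varepsilon_0,\dots,\varepsilon_{n-1}$. The parallelogram law and induction give
$$2n\rho^{2n-2}\le|A_k(z)|^2+|B_k(z)|^2\le2n\qquad(|z|=\rho\le1).\tag{5}$$

Suppose that $\mu$ lives on a circle of radius $\rho\in(0,1]$ and that $\|P_{w^H}\|_\mu\le K$ for all $H$. Taking $H=0$ shows $K\ge1$. The first eight blocks of length $n$ in $(\varepsilon_t)$ are
$$A_k,\ B_k,\ A_k,\ -B_k,\ A_k,\ B_k,\ -A_k,\ B_k.$$
Each block of $w$ is a truncation or a difference of two truncations. With $D=\sum_{t<n}z^t$, the first seven blocks therefore give
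$$\|3D\pm A_k\|_\mu,\ \|3D\pm B_k\|_\mu\le8K\rho^{-6n}.$$
The same bound follows for $\|A_k\|_\mu$ and $\|B_k\|_\mu$. By (5), $\rho^{14n}\le64K^2/n$. Choosing $128K^2\le n<256K^2$ yields $\rho\le2^{-1/(3584K^2)}$.

By (4), no such measure exists on a circle of radius greater than $1$ either. A passing loop is Lipschitz, so Theorem 1(a) gives the stated bound on $\rho(F)$.

*2 ⇒ 1.* For the linear class we have just shown $\rho(F)<1$. For a finite class, let $R=(r_1,\dots,r_m)$, so that $\|R(x)-R(y)\|\asymp\|x-y\|^\alpha$. The loop $RFR^{-1}$ on $R(\mathcal X)\subset\mathbb R^m$ passes at a finite level, and its rate is $\rho(F)^\alpha$. So again $\rho(F)<1$. In both cases the bound on $Q$ with $H=1$ gives (1), and Proposition 1 applies.

*1 ⇒ 2.* Proposition 1 gives (1) and $\sum_tL_t^\alpha<\infty$. Both bounds follow by estimating the sums term by term. ∎

*Example 3.* For $z=e^{i\theta}$ and $H=n-1$,
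$$\operatorname{Re}P_w(z)=\frac1{2\sqrt n}\sum_{t<n}(\cos\theta t+\cos^2\theta t)\to\infty.$$
By (2) and (4), passing linear systems are stable.

Each aligned block of length $2^k$ in $(\varepsilon_t)$ is $\pm A_k$ or $\pm B_k$. An integer interval $I$ is a disjoint union of aligned dyadic blocks, with at most two of each length. So (5) gives $|\sum_{t\in I}\varepsilon_tz^t|\le10\sqrt{|I|}$ on the unit circle. Now apply Lemma 2 with $Y=\mathbb R$, $e_t=\varepsilon_t$, $\rho=1$ and $N=10$. ∎

### E. Proof of Theorem 4

*1 ⇒ 2.* Suppose that $\sum a_t^2<\infty$, that $w$ is bounded, and that $|\lambda_t-1|\le a_t$. Then $(w_t-w_{t-1})\in\ell^2$, and
$$(1-z)P_{w^H}(z)=1+\sum_{t=1}^H(w_t-w_{t-1})z^t-w_Hz^{H+1}.$$
Carleson's theorem [13] states that a Fourier series with $\ell^2$ coefficients converges almost everywhere. Hence $\sup_H|P_{w^H}(z)|<\infty$ for almost every $z$ on the unit circle, and rotation by any such $z$ passes.

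*2 ⇒ 1.* We first construct polynomials with a prescribed modulus and small coefficients.

**Lemma 3.** *There is a universal $C_0$ with the following property. Let $h:[0,\pi]\to[0,A]$ be a step function with $m$ pieces, let $\omega>0$, and let $n\ge2m$ be an integer. Then there are a function $G:[0,\pi]\to\mathbb C$ and real numbers $b_t$, $n\le t<2n$, such that:*

- *$|G|\le h$, with equality at points at distance at least $\omega$ from all endpoints of pieces;*
- *$|b_t|\le C_0\|h\|_2/\sqrt n$, where $\|h\|_2^2=\int_0^\pi h^2$;*
- *$|\sum_tb_te^{it\theta}-G(\theta)|\le C_0Am^2/(\omega^2n)$ on $[0,\pi]$.*

*Proof.* Assume $\|h\|_2>0$, since otherwise we may take $G=0$ and $b=0$. Let $h$ take the value $h_i$ on the piece $J_i$, and ignore pieces shorter than $2\omega$.

Choose a smooth cutoff $\chi_i$ with values in $[0,1]$, supported inside $J_i$ and equal to $1$ at distance at least $\omega$ from its endpoints. We may require $\int|\chi_i'|\le2$ and $|\chi_i^{(k)}|\le C\omega^{-k}$ for $k=1,2$. Choose disjoint half-open intervals $T_i\subset[n,2n)$ with lengths
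$$|T_i|=\frac n2\Big(\frac{h_i^2|J_i|}{\|h\|_2^2}+\frac1m\Big)\ge\frac n{2m}\ge1.$$
Let $\varphi_i$ be a quadratic function whose derivative maps $J_i$ onto the middle third of $T_i$. Put $G_i=h_i\chi_ie^{\mathrm i\varphi_i}$, extended by zero to $[-\pi,\pi]$, and let $G=\sum_iG_i$. This gives the first property.

Van der Corput's lemma [14] bounds $|\int\chi e^{\mathrm i\varphi}|$ by $C(\inf|\varphi''|)^{-1/2}\int|\chi'|$ for compactly supported $\chi$. Thus, for all integers $t$,
$$|\widehat G_i(t)|\le Ch_i\sqrt{|J_i|/|T_i|}\le C'\|h\|_2/\sqrt n.$$

For $t\notin T_i$, let $d_t\ge|T_i|/3$ be the distance from $t$ to the middle third of $T_i$. On $J_i$ we have $|\varphi_i'-t|\ge d_t$ and $|\varphi_i''|/d_t\le1/|J_i|\le1/\omega$. Two integrations by parts give $|\widehat G_i(t)|\le CA\omega^{-2}d_t^{-2}$. Hence
$$\sum_{t\notin T_i}|\widehat G_i(t)|\le\frac{CAm}{\omega^2n}.$$

Set $b_t=2\operatorname{Re}\widehat G_i(t)$ for $t\in T_i$, and $b_t=0$ if $t$ lies in no $T_i$. The numbers $2\operatorname{Re}\widehat G_i(t)$ are the Fourier coefficients of $G_i(\theta)+\overline{G_i(-\theta)}$, which equals $G_i$ on $[0,\pi]$. Summing the tails over $i$ gives the third property. ∎

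**Claim.** *For every $M\ge2$ there are two consecutive finite time intervals $I,I'$, starting arbitrarily late, and real numbers $|b_t|\le a_{t+1}/4$ such that*
$$\max_{J\in\{I,I'\}}\Big|\sum_{t\in J}b_te^{it\theta}\Big|\ge M-1\qquad\text{for }\tfrac1M\le|\theta|\le\pi-\tfrac1M.\tag{6}$$

*Proof.* By Cauchy condensation, $\sum_k2^ka_{2^{k+1}}^2=\infty$. The sum also diverges along some residue class of $k$ modulo $20$. So there are arbitrarily large $n_0$ such that, with
$$n_j=2^{20j}n_0,\qquad\beta_j=\frac{n_ja_{2n_j}^2}{16C_0^2},$$
we have $\sum_j\beta_j=\infty$. If $\|h\|_2^2\le\beta_j$, then Lemma 3 with $n=n_j$ gives $|b_t|\le a_{t+1}/4$. Put $\omega_j=100^{-j}/M$ and $\gamma_j=24M^25^{-j}$.

We build functions $S_j$ and nonnegative step functions $h_j$ on $[0,\pi]$. Each $h_j$ has at most $5^j$ pieces, and $h_j\le2^jM$ and $|S_j|\le(2^j-1)M$. In addition, at every point,
$$\text{either}\quad h_j=0\text{ and }|S_j|\ge M,\qquad\text{or}\quad h_j\ge|S_j|+M.\tag{7}$$
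Thus $h_j$ records an amplitude that would make the sum large wherever this is still needed. Start with $S_0=0$ and $h_0=M$, and stop as soon as $\|h_j\|_2^2+\gamma_j\le\beta_j$.

If we have not stopped, choose $x$ with
$$\int_0^xh_j^2=\min\{\beta_j,\|h_j\|_2^2\}\ge\beta_j-\gamma_j.$$
Apply Lemma 3, with parameters $n_j$ and $\omega_j$, to $h=h_j1_{[0,x]}$, using the partition of $h_j$ refined at $x$. Call the resulting function $G_j$. Let $Z_j$ be the set of points within $\omega_j$ of the at most $5^j+2$ endpoints of this partition. Define
$$S_{j+1}=S_j+G_j,\qquad h_{j+1}=\begin{cases}2^{j+1}M&\text{on }Z_j,\\h_j-h&\text{elsewhere.}\end{cases}$$
The size bounds persist, and $h_{j+1}$ has at most $2\cdot5^j+3\le5^{j+1}$ pieces. Property (7) holds on $Z_j$ by the size bound on $S_{j+1}$. It holds off $Z_j$ because $|G_j|=h$ there. Finally,
$$\|h_{j+1}\|_2^2\le\|h_j\|_2^2-(\beta_j-\gamma_j)+2\omega_j(5^j+2)4^{j+1}M^2\le\|h_j\|_2^2-\beta_j+2\gamma_j.$$
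Since $\sum\beta_j=\infty$ and $\sum\gamma_j<\infty$, the process stops at some index $j$.

Let $\Omega$ be the closed $\omega_j$-neighborhood of $\{h_j>0\}$ in $[0,\pi]$. Since $h_j\ge M$ wherever it is positive,
$$\|M1_\Omega\|_2^2\le\|h_j\|_2^2+\gamma_j\le\beta_j.$$
Apply Lemma 3 once more, to $M1_\Omega$ with its coarsest partition, to obtain $G_j$. Then $|G_j|=M$ on $\{h_j>0\}\cap[\omega_j,\pi-\omega_j]$. By (7), $\max(|S_j|,|G_j|)\ge M$ throughout $[1/M,\pi-1/M]$.

Take $I=[n_0,n_j)$ and $I'=[n_j,2n_j)$, and set all unassigned coefficients to zero. The errors from Lemma 3 total at most
$$CM^3\sum_i\frac{(2\cdot25\cdot10^4)^i}{2^{20i}n_0},$$
which is at most $1$ for large $n_0$. This proves (6) for positive $\theta$. Negative $\theta$ follow because the coefficients are real. ∎

Now apply the Claim for $M=2,3,\dots$ on successive time ranges. After each application, insert an interval on which $b_t=(-1)^ta_{t+1}/4$ and $\sum|b_t|\ge M$. This is possible because $\sum a_t=\infty$. Set $b_t=0$ elsewhere, including at $t=0$, and let $w_t=1+b_t$. Then $w_t\in[\frac34,\frac54]$ and
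$$|\lambda_t-1|=|b_t-b_{t-1}|/w_{t-1}\le a_t.$$

Suppose that $\sup_H\|P_{w^H}\|_\mu<\infty$ for some probability measure $\mu$ on the unit circle. Then $\mu(\{1\})=0$, because $P_{w^H}(1)\to\infty$. So $\mu(\Gamma)>0$, where $\Gamma$ is either $\{-1\}$ or a set $\{e^{i\theta}:\delta\le|\theta|\le\pi-\delta\}$ with $\delta>0$.

On $\Gamma$, the geometric sums $\sum_{t\in J}z^t$ are bounded uniformly over intervals $J$. Hence the sums $\sum_{t\in J}b_tz^t$ are uniformly bounded in $L^2(\mu|_\Gamma)$. This contradicts the alternating intervals in the first case and (6) in the second. By Theorem 2, $w$ is sound. ∎

### F. Proof of Theorem 5

*Arbitrary dimension.* A finite sign pattern is a difference of two members of $\mathcal W_\infty$. Averaging over signs, as in Orlicz's theorem on unconditional series, gives
$$\sum_{t\le H}\|\Delta_t\|^2=\mathbb E\Big\|\sum_{t\le H}\pm\Delta_t\Big\|^2\le4K^2\|\Delta_0\|^2.$$
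Lemma 1 yields $L_t\le2K(1-\frac1{4K^2})^{t/2}$. This proves the first assertion and $1-\rho^*(K)\ge1/(8K^2)$.

For the converse, let $\rho<1$ and $0<\delta<\pi/2$, and let $\mu$ be uniform on $\{\rho e^{i\theta}:\delta\le|\theta|\le\pi\}$. On this set $|1-z|\ge\sin\delta$. If $w\in\mathcal W_\infty$ is supported in $[0,H]$, write $w_t=\frac12+c_t$ there, with $|c_t|\le\frac12$. Summing the geometric series and applying Parseval's identity to $(c_t)$ gives
$$\|P_w\|_\mu\le\frac1{\sin\delta}+\frac1{2\sqrt{(1-\delta/\pi)(1-\rho^2)}}.$$
Letting $\delta\to0$ slowly as $\rho\uparrow1$, we get $\sigma_{\mathcal W_\infty}(\rho)^2\le(1+o(1))/(8(1-\rho))$. Theorem 1(b) now gives the matching asymptotic.

*Linear systems.* For $z=\rho e^{i\theta}$ with $\rho<1$,
$$\sup_{w\in\mathcal W_\infty}|P_w(z)|=\sup_\psi\sum_t\rho^t\big(\cos(t\theta-\psi)\big)_+.$$
Averaging over $\psi$ shows that this is at least $1/(\pi(1-\rho))$. For fixed irrational $\theta/\pi$, equidistribution, which is uniform in $\psi$, shows that it is asymptotic to this bound as $\rho\uparrow1$. Combine these facts with (2) and its equality case.

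*Dimension $d$.* For every unit vector $v$ we have $\sum_t\langle v,\Delta_t\rangle_+\le K\|\Delta_0\|$. The spherical average of $\langle v,y\rangle_+$ is at least $\|y\|/\sqrt{2\pi d}$. Lemma 1 with $p=1$ therefore gives $1-\rho_d^*(K)\ge1/(K\sqrt{2\pi d})$. Together with the dimension-free bound, this is one half of the estimate.

For the other half, when $d=1$ use $F(x)=(1-1/K)x$. When $d\ge2$, put $m=d-1$ and $T=\min\{K^2,K\sqrt m\}/8$. If $T\le1$, the map $F=0$ suffices. Otherwise apply Lemma 2 with $\rho=1-1/T$ and with $e_n$ cycling through an orthonormal basis of $\mathbb R^m$. For all $w\in\mathcal W_\infty$ we may take
$$N^2=\frac{\sum_{j<m}\rho^{2j}}{(1-\rho^m)^2}\le\frac T{1-\rho^m}\le2T\max\{1,T/m\}\le\frac{K^2}4.$$
Since $1+N^2\le K^2/2$, for small $\epsilon$ the loop passes at level $K$. Its rate is $1-1/T$. ∎

### G. Proof of Theorem 6

*2 ⇒ 1.* Choose $q<p$ such that $E$ has cotype $q$, and let $F$ pass at level $K$. Schedules supported at a single time give $L_t\le K$ for all $t$. Splitting a sign pattern into its positive and negative parts gives $\|\sum_{t<n}\pm\Delta_t\|\le2Kn^{1/p}\|\Delta_0\|$. By cotype,
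$$\|\Delta_n\|\le K\min_{t<n}\|\Delta_t\|\le2CK^2n^{1/p-1/q}\|\Delta_0\|.$$
Hence $L_n<1$ for large $n$, and so $\rho(F)<1$.

*1 ⇒ 2.* Suppose $p\le q_E$, and let $Y$ be a closed hyperplane of $E$. Then $E$ is isomorphic to $\mathbb R\oplus_2Y$, and $q_Y=q_E$. The Maurey–Pisier theorem [15] states that an infinite-dimensional Banach space $Y$ contains, for each $n$, a subspace $2$-isomorphic to $\ell^n_{q_Y}$. So for each $n$ there are unit vectors $y_1,\dots,y_n\in Y$ with
$$\Big\|\sum_ic_iy_i\Big\|\le2\|c\|_{q_E}\le2\|c\|_p.$$
List these families one after another, separated by zeros, and apply Lemma 2 with $\rho=1$ and $N=2$. The resulting loop passes $\mathcal W_p$ at a finite level and has rate $1$. Conjugating by the isomorphism with $E$ preserves both properties. ∎
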